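# When Moments Suffice: A Carleman Threshold for Prophet Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

A gambler who is told only the moments of $n$ independent, non-negative random variables cannot in general secure a constant fraction of their expected maximum. We determine which bounds on moment growth remove this obstacle, and how many moments are then needed. Fix a sequence with $m_1=1$ and $2\le m_2\le m_3\le\cdots\to\infty$. Suppose that every variable satisfies $\mathbf EX^p\le m_1\cdots m_p(\mathbf EX)^p$ for all $p$, and let $S_k=\sum_{p\le k}m_p^{-1/2}$.

We prove that $k$ moments give a constant prophet inequality if and only if $S_k=\Omega(\log n)$. If $S_k=o(\log n)$, then even for i.i.d. variables the best ratio tends to $1/e$, which is attainable with no information. If $S_k=\omega(\log n)$, the moments are asymptotically as good as the distributions themselves. Exponential-type tails therefore call for $\Theta(\log^2n)$ moments, and tails of type $e^{-\sqrt t}$ for polynomially many. For heavier Weibull-type tails no number suffices. We treat the 1-moment gambler first. We then find the reciprocal of the optimal ratio for every $k$, up to a factor $1+o(1)$ and an additive constant.

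## 1 The Problem

In a *prophet game*, independent non-negative random variables $X_1,\dots,X_n$ are shown to a gambler in order. The gambler may keep one value and can never return to a value it has passed. Its expected payoff $\mathbf EX_\tau$ is compared with the prophet's payoff $\mathbf EX^*$, where $X^*=\max_iX_i$.

### Classic results

**Theorem 1** (Krengel and Sucheston 1978; Samuel-Cahn 1984; Correa, Foncea, Hoeksma, Oosterwijk, and Vredeveld 2017)**.** *A gambler who knows the distributions can obtain $\frac12\mathbf EX^*$. If the variables are i.i.d., it can obtain $0.745\,\mathbf EX^*$.*

When the values are i.i.d. or arrive in random order, a gambler who knows nothing about them can still use the secretary rule, breaking ties at random. For every $n$ this rule selects the maximum with probability greater than $1/e$ (see Gilbert and Mosteller 1966).

### Moment-Knowledge Scenario

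Correa, Foncea, Hoeksma, Oosterwijk, and Vredeveld 2019 asked what can be guaranteed from the first $k$ moments of each variable. Lapointe and Zhang 2024 showed that no fixed $k$ yields a constant ratio.

Correa, Cristi, Livanos, Verdugo, and Zhang 2026 then proved that the optimal ratio is $\Theta(1/\log n)$, whether the gambler knows one moment or all of them. They also gave better guarantees under assumptions such as a monotone hazard rate or a bounded coefficient of variation. Cristi, Russo, and Zhang 2026 extended the impossibility to other problems. In particular, they showed that over unrestricted distributions moments do not improve the worst-case probability of selecting the maximum. Knowing $\mathbf EX^*$, as in Feng, Jin, Wu, and Xiang 2026, is a different kind of information.

These impossibility results let the adversary choose the tails. Lapointe and Zhang asked how the picture changes between light-tailed and heavy-tailed families. To our knowledge, it was not known which tail bounds permit a constant ratio, or how many moments that takes. We answer both questions for tail bounds expressed through the growth of moments.

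### The Carleman Threshold

Fix real numbers $m_1=1$ and $2\le m_2\le m_3\le\cdots$ with $m_p\to\infty$, and put $M_p=m_1\cdots m_p$. The *tail class* $\mathcal C$ consists of the distributions of non-negative, integrable $X$ with
$$\mathbf EX^p\le M_p\,(\mathbf EX)^p\qquad\text{for all integers }p\ge1 .$$
The class is closed under scaling, so the means in a game are unrestricted. For $1\le k\le\infty$, its *partial Carleman sum* is
$$S_k=\sum_{p=1}^k m_p^{-1/2}.$$

Let $\rho(n,k)$ be the supremum of the ratios that a gambler who knows $k$ moments of each variable can guarantee on all games with $n$ variables from $\mathcal C$. Define $\rho_{\rm iid}(n,k)$ and $\rho_{\rm rand}(n,k)$ in the same way for i.i.d. variables and for uniformly random arrival order.

**Theorem 2.** *Fix a tail class, let $k=k(n)\in\{1,2,\dots,\infty\}$, and let $n\to\infty$.*

*(a) $\liminf\rho(n,k)>0$ if and only if $\liminf S_k/\ln n>0$.*

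*(b) If $S_k/\ln n\to0$, then $\rho(n,k)\to0$, while $\rho_{\rm iid}(n,k)\to1/e$ and $\rho_{\rm rand}(n,k)\to1/e$.*

*(c) If $S_k/\ln n\to\infty$, then in all three settings $k$ moments suffice to earn $1-o(1)$ times the optimal payoff of a gambler who knows the distributions, uniformly over games from $\mathcal C$. In particular, $\liminf\rho(n,k)\ge1/2$ and $\liminf\rho_{\rm iid}(n,k)\ge0.745$.*

For example, take $m_p=\max(2,p^{1/\gamma})$ for $p\ge2$. This corresponds to tails of type $\exp(-ct^\gamma)$, and part (a) gives the following.

| Tail exponent | Moments necessary and sufficient for a constant ratio |
|---|---|
| $\gamma=2$ (Gaussian type) | $\Theta((\log n)^{4/3})$ |
| $\gamma=1$ (exponential type, $M_p=p!$) | $\Theta((\log n)^2)$ |
| any $\gamma>1/2$ | $\Theta((\log n)^{2\gamma/(2\gamma-1)})$ |
| $\gamma=1/2$ | $n^{\Omega(1)}$ |
| $0<\gamma<1/2$ | even all moments do not suffice |

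We prove two further results on the way. Theorem 9 estimates $\rho(n,k)$ for every tail class, every $n\ge2$ and every $k$. Theorem 12 is a version of part (c) that assumes no tail class. The gambler can check its hypothesis from the disclosed moments, and it applies under any downward-closed feasibility constraint.

### Earlier techniques

The condition $S_\infty=\infty$ is the criterion of Carleman 1926 for moments to determine a distribution on $[0,\infty)$. Klebanov and Mkrtchyan 1980 used truncated Carleman sums to bound the distance between distributions with matching moments. Klivans and Meka 2013 and Koehler and Wu 2025 use quantitative results of this kind in learning theory and smoothed analysis.

Our analytic tools are an argument of Bang 1953 and the classical duality between weighted polynomial bounds and measures with prescribed moments (see Koosis 1988). Our hard games build on the device of Lapointe and Zhang 2024, in which the values grow until a time that the gambler cannot foresee.

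## 2 Preliminaries

A *stopping rule* decides whether to stop at $X_i$ from $X_1,\dots,X_i$ and private randomness. It earns $0$ if it never stops. Following Lapointe and Zhang, a *$k$-moment gambler* assigns a stopping rule to each table of moments $(\mathbf EX_i^p)_{i\le n,\,p\le k}$. It may depend on $n$ and $\mathcal C$.

Throughout, $n\ge2$, and $C$ denotes an absolute constant whose value may change. For a signed measure $\nu$, we write $\nu^\pm$ for its positive and negative parts and $\|\nu\|$ for its total variation.

With $M_0=1$, define for $t\ge1$
$$T(t)=\prod_{p\ge1}\max(1,t/m_p)=\max_{p\ge0}\frac{t^p}{M_p}.$$
This function is continuous and grows faster than every polynomial. It equals $t$ on $[1,2]$, and $T(t)/t$ is non-decreasing. Hence there is a unique $B\in[2,n]$ with $T(B)=n$. Put
$$b_p=\max(B,m_p),\qquad \sigma=\sum_{p=1}^k b_p^{-1/2},$$
$$R=\max\{r\in[1,B]:\ \sigma\sqrt r\,\ln r\le\ln n\},$$
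with $R=1$ if $\sigma=\infty$. For a fixed class, $B\to\infty$ as $n\to\infty$. Also $B=n^{o(1)}$, because $B\le(nM_p)^{1/p}$ for every $p$.

**Remark.** *The means locate the right acceptance threshold to within a factor of about $B$. We will see that $k$ moments reduce this factor to about $R$.*

**Lemma 3.** *Let $\ell\ge1$ be the number of indices $p$ with $m_p\le B$.*

*(a) We have $nM_p=b_1\cdots b_p$ for all $p\ge\ell$. In particular, $nM_\ell=B^\ell$.*

*(b) In a game from $\mathcal C$ with all means at most $1$, $\mathbf P(X^*\ge2B)\le1/2$.*

*(c) $T(t)\le n\prod_{p\ge1}\max(1,t/b_p)$ for all $t\ge1$.*

*(d) If $\lambda$ is a non-negative measure on $[1,\infty)$ with $\int T\,d\lambda\le1/2$, then $D(\lambda):=\lambda+(1-\|\lambda\|)\delta_1$ belongs to $\mathcal C$.*

*Proof.* Part (a) follows from $n=T(B)=B^\ell/M_\ell$. Markov's inequality then gives $\mathbf P(X^*\ge2B)\le nM_\ell/(2B)^\ell\le1/2$, which is (b). For (c), multiply the inequalities
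$$\max(1,t/m_p)\le\max(1,B/m_p)\max(1,t/b_p).$$
For (d), note that $\|\lambda\|\le1/2$, so $D(\lambda)$ is a distribution with finite mean at least $1$. For $p\ge2$, its $p$-th moment is at most $1+M_p/2\le M_p$. □

The next lemma combines the threshold analysis of Samuel-Cahn 1984 and Kleinberg and Weinberg 2012 with the standard logarithmic lottery over scales.

**Lemma 4.** *For $0<a\le b$ there is a stopping rule that earns at least $\mathbf EX^*/(4+\ln(b/a))$ in every game with $\mathbf EX^*\ge a$ and $\mathbf P(X^*\ge b)\le1/2$.*

*Proof.* By independence, accepting the first value that is at least $t$ earns at least
$$t\,\mathbf P(X^*\ge t)+\mathbf P(X^*<t)\,\mathbf E(X^*-t)_+ .$$
This is at least $a/2$ for $t=a/2$, and at least $\frac12\mathbf E(X^*-b)_+$ for $t=b$. Give each of these two thresholds weight $2$, and give the thresholds in $[a,b]$ the density $1/t$. The total weight is $4+\ln(b/a)$, and the weighted payoff is at least
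$$a+\int_a^b\mathbf P(X^*\ge t)\,dt+\mathbf E(X^*-b)_+\ \ge\ \mathbf EX^*.$$
Draw the threshold in proportion to these weights. □

**Lemma 5.** *Let $0\le q\le J\le k$ be integers, and let $\alpha,\beta$ be non-negative measures on $[0,\infty)$ with the same finite moments $N_0,\dots,N_k$. Suppose that $N_p\le A\,d_{q+1}\cdots d_p$ for $q\le p\le k$, where $0<d_{q+1}\le\dots\le d_k$. Put*
$$\varphi(\xi)=\int\cos(\xi\sqrt t)\,d(\alpha-\beta)(t),\qquad a_l=d_{q+\lceil l/2\rceil}^{1/2},\qquad A_j=A\,a_1\cdots a_j .$$
*Then $\varphi$ and its first $2k$ derivatives vanish at $0$. Moreover, for $0\le j\le2(k-q)$,*
$$|\varphi^{(2q+j)}(\xi)|\le2A_j\,e^{\,j-2(J-q)}\qquad\text{whenever}\qquad|\xi|\le\frac2e\sum_{J<p\le k}d_p^{-1/2}.$$

**Remark.** *This is Bang's proof of the Denjoy–Carleman theorem, stopped after finitely many steps. The moments up to order $J$ provide exponential accuracy. The remaining moments determine the range of frequencies on which that accuracy holds.*

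*Proof of Lemma 5.* The even derivatives vanish at $0$ because the moments agree, and the odd ones because $\varphi$ is even. Let $\psi=\varphi^{(2q)}/2$ and $K=2(k-q)$. For $0\le j\le K$,
$$|\psi^{(j)}|\le\tfrac12\int t^{q+j/2}\,d(\alpha+\beta)\le A_j,$$
using Cauchy–Schwarz when $j$ is odd.

Say that $\xi$ has *level* $l$ if $|\psi^{(j)}(\xi)|\le e^{j-l}A_j$ for all $0\le j\le K$. The point $0$ has level $K$. We claim that if $\xi$ has level $l\in\{1,\dots,K\}$ and $|\eta|\le1/(ea_l)$, then $\xi+\eta$ has level $l-1$. For $j\ge l$, the required bound follows from $|\psi^{(j)}|\le A_j$. For $j<l$, Taylor's theorem with remainder in $\psi^{(l)}$ gives
$$|\psi^{(j)}(\xi+\eta)|\le\sum_{i=0}^{l-j}e^{j+i-l}A_{j+i}\frac{|\eta|^i}{i!}\le e^{j-l}A_j\exp(ea_l|\eta|)\le e^{j-l+1}A_j .$$
Applying the claim for $l=K,K-1,\dots,2(J-q)+1$ shows that every $\xi$ in the stated range has level $2(J-q)$. □

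## 3 Special Case: The 1-Moment Gambler

With one moment the hard distributions are explicit. The game that we build from them will be reused for general $k$.

**Theorem 6.** *For every tail class and every $n\ge2$, $\ |1/\rho(n,1)-\ln B|\le C$.*

We first isolate what the construction needs. For $H\ge2$, let
$$w_H(t)=\begin{cases}1&\text{if }1\le t\le2,\\ \max(nHt,\,T(t))&\text{if }t>2.\end{cases}$$
Note that $T\le2w_H$. For $2\le H\le B$, we say that *$k$ moments hide the values up to $H$* if, for every $x\in[2,H]$, there is a signed measure $\nu_x$ on $[1,\infty)$ with
$$\int t^p\,d\nu_x=x^p\quad(0\le p\le k),\qquad\int w_H\,d|\nu_x|\le\frac{nx}H .$$

**Lemma 7.** *If $k$ moments hide the values up to $H$, then $1/\rho(n,k)\ge\ln H-C$.*

*Proof.* Since $\rho\le1$, we may assume that $H$ exceeds a large absolute constant.

*The distributions.* For $x\in[2,H]$, put $\pi_x=H/(10nx)$. The *active* and *inactive* distributions at $x$ are
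$$D(\pi_x\delta_x+\pi_x\nu_x^-)\qquad\text{and}\qquad D(\pi_x\nu_x^+).$$
They have the same first $k$ moments. Both lie in $\mathcal C$ by Lemma 3(d), since $\pi_x\int T\,d|\nu_x|\le1/5$ and $\pi_xT(x)\le\pi_xxn/B\le1/10$.

View them as mixtures, and call a draw a *peak* if it comes from the component $\pi_x\delta_x$. Any other draw is *low* if it is at most $2$, and *stray* otherwise. Because $w_H(t)\ge nHt$ for $t>2$, stray values contribute at most $1/(nH)$ to the mean of either distribution.

*The game.* There are $J=\lceil\log_2H\rceil$ consecutive phases. Phase $j$ has $N_j=\lfloor n/(2j^2)\rfloor$ variables, and all variables after the last phase are zero. Since $n\ge H\ge2J^2$, we have $N_j\ge n/(4j^2)$. Put
$$H_j=\frac{HN_j}{n}\ge\frac H{4j^2},\qquad x_{j,i}=\max\bigl(2,\,H_j(i/N_j)^2\bigr)\quad(1\le i\le N_j).$$
Draw independent switching times $I_j\in\{0,\dots,N_j\}$ with $\mathbf P(I_j\ge i)=2/x_{j,i}$. The $i$-th variable of phase $j$ is $2^{-j}$ times a draw from a distribution at $x_{j,i}$: the active one if $i\le I_j$, and the inactive one otherwise.

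Every outcome of $(I_j)$ gives a game from $\mathcal C$ with the same table of moments. A $k$-moment gambler therefore uses one rule in all of these games. We average both players' payoffs over $(I_j)$.

*The gambler.* Let $r_j$ be the probability that the rule does not stop in the first $j-1$ phases. Condition on this event and on the history so far. This does not change the law of $I_j$. Let $s_i$ be the conditional probability of stopping at position $i$ if the whole of phase $j$ were active, so that $\sum_is_i\le1$.

A peak at position $i$ requires $I_j\ge i$. On that event, the first $i$ values are distributed as in a wholly active phase. The conditional payoff from peaks in phase $j$ is thus at most
$$\sum_i2^{-j}x_{j,i}\cdot\frac2{x_{j,i}}\cdot s_i\le2^{1-j}.$$
Low draws in phase $j$ contribute at most $2^{1-j}(r_j-r_{j+1})$ to the expected payoff. All stray draws together contribute at most $1/H$. The gambler's payoff is therefore at most
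$$\sum_{j=1}^J\bigl(2^{2-j}r_j-2^{1-j}r_{j+1}\bigr)+\frac1H\ \le\ 2+\frac1H. \tag{1}$$

*The prophet.* Fix a phase $j$ and a number $t>2$. Write $N=N_j$, $x_i=x_{j,i}$ and $y=\sqrt{t/H_j}$. Generate a wholly active phase independently of $I_j$, and use its first $I_j$ draws in the game. Let $i^*$ be its first position with a peak of unscaled value at least $t$, and set $i^*=x_{i^*}=\infty$ if there is none. The actual phase contains such a peak with probability $\mathbf E[2/x_{i^*}]$. We claim that
$$\frac2t(1-80y)\le\mathbf E\Bigl[\frac2{x_{i^*}}\Bigr]\le\frac2t. \tag{2}$$

The upper bound is immediate. For the lower bound we may assume $y\le1/2$. We have $x_i\ge t$ exactly when $i\ge Ny$. Each position in $[Ny,2Ny]$ has $x_i\le4t$, so it is a peak with probability at least $\pi:=1/(40Ny^2)$. Hence $\Delta=\min(i^*-Ny,\,Ny)$ satisfies $\mathbf P(\Delta>s)\le(1-\pi)^{\lfloor s\rfloor}$, and $\mathbf E\Delta\le40Ny^2$. Now (2) follows from
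$$t/x_{i^*}=(Ny/i^*)^2\ge1-2\Delta/(Ny).$$

For $t>1$, let $p_j(t)$ be the probability that phase $j$ contains a peak of scaled value at least $t$. Applying (2) at $2^jt$ gives
$$\frac{2^{1-j}}t-\frac{320\,j\,2^{-j/2}}{\sqrt{tH}}\le p_j(t)\le\frac{2^{1-j}}t .$$
The phases are independent, so
$$\mathbf P(X^*\ge t)\ge\sum_jp_j(t)-\frac12\Bigl(\sum_jp_j(t)\Bigr)^2\ge\frac{2-2/H}t-\frac C{\sqrt{tH}}-\frac2{t^2}.$$
Integrating over $[1,H]$ gives $\mathbf EX^*\ge2\ln H-C$. Comparison with (1) proves the lemma. □

*Proof of Theorem 6.* Let $a$ be the largest mean, which we may assume is positive. Lemmas 3(b) and 4, with $b=2Ba$, give $1/\rho(n,1)\le4+\ln(2B)$.

For the other direction, assume $B\ge4$ and put $H=B/2\le n/2$. The measure $\nu_x=(x-1)\delta_2-(x-2)\delta_1$ has mass $1$ and first moment $x$. It also satisfies $\int w_H\,d|\nu_x|\le2x\le nx/H$, so Lemma 7 applies. □

## 4 Existence of the Distributions Needed for $k$ Moments

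**Lemma 8.** *Suppose that $R\ge2$, and let $\kappa=\ln n/\ln R\ge1$. For every $x\in[2,R]$ there is a signed measure $\nu_x$ on $[1,\infty)$ with*
$$\int t^p\,d\nu_x=x^p\quad(0\le p\le k),\qquad\int w_R\,d|\nu_x|\le(e^{15}x)^{\kappa+2}.$$

**Remark.** *The gambler knows the expectation of every polynomial of degree at most $k$. To detect a rare atom at $x$, it needs a polynomial that is large at $x$, small on $[1,2]$, and dominated by the tail weight. We show that no such polynomial exists and obtain $\nu_x$ by duality.*

*Proof of Lemma 8.* Let $P$ be a real polynomial of degree at most $d$, where $1\le d\le k$ is finite. Suppose that $|P|\le w_R$ on $[1,\infty)$. We first prove that
$$|P(x)|\le(e^{15}x)^{\kappa+2}. \tag{3}$$

By Lemma 3(c), for $1\le t\le b_d$,
$$|P(t)|\le nRt\prod_{p\le d}\max(1,t/b_p)\le W,\qquad\text{where }W=nRb_d\prod_{p\le d}\frac{b_d}{b_p}.$$
For $t>b_d$, the extremal property of Chebyshev polynomials on $[1,b_d]$, together with $b_d\ge2$, gives
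$$|P(t)|\le W\Bigl(\frac{2(2t-1-b_d)}{b_d-1}\Bigr)^d\le W\Bigl(\frac{8t}{b_d}\Bigr)^d .$$
In both ranges, therefore,
$$|P(t)|\le nRt\prod_{p\le d}(1+8t/b_p). \tag{4}$$

To extend this bound to the complex plane, define
$$\Phi(s)=nR\,(1-\mathrm is)^2\prod_{p\le d}\Bigl(\sqrt{1+8/b_p}-\mathrm is\sqrt{8/b_p}\Bigr)^2 .$$
For real $s$, $|\Phi(s)|$ equals the right side of (4) at $t=1+s^2$. The rational function $P(1+s^2)/\Phi(s)$ is thus bounded by $1$ on the real line, and hence also at infinity. It has no pole in the closed upper half-plane, so the maximum principle bounds it by $1$ there. Every complex $z$ equals $1+s^2$ for some $s$ in that half-plane. Consequently
$$|P(z)|\le nR\,(1+|s|)^2\exp\bigl(6\sigma(1+|s|)\bigr),\qquad|s|=|z-1|^{1/2}. \tag{5}$$

Now substitute $z=\frac32+\frac14(\zeta+\zeta^{-1})$. On the circle $|\zeta|=1$ we have $z\in[1,2]$, so $|P(z)|\le1$. On the circle $|\zeta|=4R$ we have $|z-1|\le2R$, so $1+|s|\le\frac52\sqrt R$. The definition of $R$ gives $\sigma\sqrt R\le\kappa$, and $n=R^\kappa$. On this second circle, (5) therefore gives
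$$|P(z)|\le7R^{\kappa+2}e^{15\kappa}\le(e^{15}R)^{\kappa+2}.$$

The point $z=x$ corresponds to a real $\zeta\in[1,4x]$. Write $\zeta=(4R)^\theta$ with $0\le\theta\le1$. Hadamard's three-circles theorem gives $|P(x)|\le(e^{15}R)^{\theta(\kappa+2)}$. Since $(e^{15}R)^\theta=(e^{15}/4)^\theta\zeta\le e^{15}x$, this proves (3).

Finally, let $\Omega$ be the disjoint union of $[1,2]$ and $[2,\infty)$. Let $w$ equal $1$ on the first piece and $\max(nRt,T(t))$ on the second. For every polynomial $P$, the function $P/w$ is continuous on $\Omega$ and vanishes at infinity. By (3), the functional $P/w\mapsto P(x)$, defined for $\deg P\le k$, has norm at most $(e^{15}x)^{\kappa+2}$. The Hahn–Banach and Riesz theorems represent it by a signed measure $\omega$ on $\Omega$ with at most this total variation. Take $\nu_x$ to be the image of $w^{-1}\,d\omega$ in $[1,\infty)$. This argument also covers $k=\infty$. □

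## 5 General Case: The $k$-Moment Gambler

**Theorem 9.** *For every tail class, every $n\ge2$ and every $1\le k\le\infty$,*
$$\frac{\ln R}{1+2\ln R/\ln n}-C\ \le\ \frac1{\rho(n,k)}\ \le\ \ln R+13 .$$

**Remark.** *Since $R\le n$, we always have $1/\rho=\Theta(1+\ln R)$ with absolute constants. For a fixed class $R=n^{o(1)}$, so $1/\rho=(1+o(1))\ln R+O(1)$. If $\ln R=O(\sqrt{\ln n})$, then $1/\rho=\ln R+O(1)$.*

The gambler's strategy rests on the following comparison.

**Lemma 10.** *Let $(X_i)$ and $(Y_i)$ be games from $\mathcal C$, not identically zero, in which $X_i$ and $Y_i$ have the same first $k$ moments for every $i$. Then*
$$\mathbf P(X^*\ge3200\,R\,\mathbf EY^*)\le1/2 .$$

*Proof.* Scale so that the largest mean is $1$. Put
$$u=20\,\mathbf EY^*\ge20,\qquad r=2R,\qquad x=40ru .$$
We must show that $\mathbf P(X^*\ge2x)\le1/2$. By Lemma 3(b) we may assume $x<B$.

Then $R<r<B$, so $\sigma\sqrt r\ln r>\ln n$. If $k=\infty$, replace $k$ by a finite value for which this inequality still holds, keeping $r$ fixed. Let $q=\lceil\ln n/\ln r\rceil\le2\ln n/\ln r$. Since $x\ge800r$,
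$$r^q\ge n,\qquad\sigma>\frac q{2\sqrt r}\ge\frac{14q}{\sqrt x}. \tag{6}$$
As $\sigma\le k/\sqrt x$, we also have $q<k$.

*Bounding the moments.* Let $\alpha$ be the sum of the laws of the $X_i$, let $\beta$ be the sum of the laws of the $Y_i$, and let $N_p$ be their common moments. Markov's inequality gives $\prod_i\mathbf P(Y_i\le u)\ge19/20$. Hence
$$\beta((u,\infty))\le\ln(20/19)\le1/16 .$$

We claim that $N_p\le3b_1\cdots b_p$ for $q\le p\le k$. For $p\ge\ell$ this follows from Lemma 3(a). For $p<\ell$, split $\int t^p\,d\beta$ at $u$ and at $B$. Since $nu^p\le(ru)^p\le B^p$, we get
$$N_p\le nu^p+B^p/16+B^{p-\ell}\,nM_\ell\le3B^p .$$

*Comparing the transforms.* We apply Lemma 5 with $A=3b_q^q$, $d_p=b_p$ and
$$J=7q+\lceil q\ln z\rceil,\qquad\text{where }z=\sqrt{b_q/x}\ge1 .$$
To check that this is allowed, note that
$$\sum_{p\le J}b_p^{-1/2}\le\frac q{\sqrt x}+\frac{q(7+\ln z)}{z\sqrt x}\le\frac{8q}{\sqrt x}.$$
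By (6), it follows that $J<k$ and that $\frac2e\sum_{J<p\le k}b_p^{-1/2}\ge4q/\sqrt x$. For $|\xi|\le4q/\sqrt x$, the lemma gives
$$|\varphi^{(2q)}(\xi)|\le6b_q^qe^{-2(J-q)}\le6x^qe^{-12q}.$$
Taylor's theorem at $0$ and the bound $(2q)!\ge(2q/e)^{2q}$ now yield
$$|\varphi(\xi)|\le6\,(4e^{-10})^q\qquad\text{for }|\xi|\le4q/\sqrt x. \tag{7}$$

*A test function.* Let
$$g(t)=\Bigl(\frac{\sin\sqrt{t/x}}{\sqrt{t/x}}\Bigr)^2,\qquad f=\sum_{j=q}^{2q}\binom{2q}j(1-g)^jg^{2q-j}.$$
Thus $f$ is the probability of at least $q$ successes in $2q$ independent trials with success probability $1-g$. From $1-t/(3x)\le g(t)\le x/t$ we obtain
$$0\le f(t)\le\min\bigl(1,(4t/(3x))^q\bigr),\qquad f(t)\ge\tfrac12\ \text{ for }t\ge2x .$$

As a function of $s=\sqrt t$, $g$ is the Fourier transform of a symmetric probability measure on $[-2/\sqrt x,2/\sqrt x]$. Products of transforms correspond to convolutions. Hence $f(t)=\int\cos(\xi\sqrt t)\,d\Lambda(\xi)$ for a signed measure $\Lambda$ on $[-4q/\sqrt x,4q/\sqrt x]$ with $\|\Lambda\|\le\sum_j\binom{2q}j2^j\le9^q$. By (7),
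$$\Bigl|\int f\,d(\alpha-\beta)\Bigr|\le6\,(36e^{-10})^q\le\frac1{16}.$$
Splitting at $u$ gives $\int f\,d\beta\le n(30r)^{-q}+\frac1{16}\le\frac1{30}+\frac1{16}$. Therefore
$$\mathbf P(X^*\ge2x)\le\alpha([2x,\infty))\le2\int f\,d\alpha<\frac12 .\qquad\square$$

*Proof of Theorem 9.* Given a non-zero table of moments, let $a$ be the infimum of $\mathbf EY^*$ over the games from $\mathcal C$ with that table. Then $a$ is at least the largest mean, and $a\le\mathbf EX^*$. Lemma 10, applied to a game with $\mathbf EY^*\le2a$, gives $\mathbf P(X^*\ge6400Ra)\le1/2$. By Lemma 4,
$$1/\rho(n,k)\le4+\ln(6400R)\le\ln R+13 .$$

For the other inequality we may assume $R\ge2$. Put $H=e^{-15}n^{1/(\kappa+2)}\le R$, so that
$$\ln H=\frac{\ln R}{1+2\ln R/\ln n}-15 .$$
We may also assume $H\ge2$. For $x\in[2,H]$, the measure from Lemma 8 satisfies
$$\int w_H\,d|\nu_x|\le\int w_R\,d|\nu_x|\le n(x/H)^{\kappa+2}\le nx/H .$$
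So $k$ moments hide the values up to $H$, and Lemma 7 completes the proof. □

*Proof of Theorem 2(a).* Since $T(B)=n$, at most $\ln n$ indices have $m_p\le B/e$. All other indices have $b_p\le em_p$. Hence
$$\sigma\le S_k\le\sqrt e\,\sigma+S_{\lfloor\ln n\rfloor},$$
and $S_{\lfloor\ln n\rfloor}=o(\ln n)$ because $m_p\to\infty$.

If $S_k=\Omega(\ln n)$, then $\sigma=\Omega(\ln n)$. So $R$ is bounded, and Theorem 9 keeps $\rho$ away from $0$. If instead $S_k/\ln n\to0$ along a subsequence, then $\sigma/\ln n\to0$ along it. Since $B\to\infty$, we get $R\to\infty$ and $\rho\to0$ along that subsequence. □

**Remark.** *Theorem 9 also measures how little moments help when $S_\infty<\infty$.*

- *For tail exponent $\gamma<1/2$ we have $B=\Theta((\ln n)^{1/\gamma})$, and $\sigma=\Theta(\ln n/\sqrt B)$ when $k=\infty$. Thus*
$$\frac1{\rho(n,1)}=\frac{\ln\ln n}\gamma+O_\gamma(1),\qquad\frac1{\rho(n,\infty)}=\frac{\ln\ln n}\gamma-2\ln\ln\ln n+O_\gamma(1).$$
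- *For the lognormal growth $m_p=e^{p-1}$ we have $\ln B=\sqrt{2\ln n}+O(1)$ and $\sigma=O(\ln B/\sqrt B)$. Hence $R=\Theta(B)$, and $1/\rho(n,k)=\sqrt{2\ln n}+O(1)$ for every $k$.*
- *Choosing $m_p=4^pn$ for $p\ge2$ gives $R\ge n/4$. This recovers the $O(1/\log n)$ bound of Correa, Cristi, Livanos, Verdugo, and Zhang 2026.*

## 6 Below the Threshold: The I.I.D. Case

An i.i.d. gambler can also learn from the values it rejects, so matching the moments is no longer enough. We must make the corrections to the moments statistically invisible as well. We start from the following known result.

**Theorem 11** (Correa, Dütting, Fischer, Schewior, and Ziliotto 2021)**.** *For every $\epsilon>0$ there are an integer $N$, finitely supported distributions $Q_1,\dots,Q_L$ on $[0,\infty)$, and a random index $j$ with the following property. Given $j$, let $Z_1,Z_2,\dots$ be i.i.d. with law $Q_j$. Then $V=\mathbf E\max(Z_1,\dots,Z_N)$ is positive, and every stopping rule for $Z_1,\dots,Z_N$ that is not told $j$ earns at most $(1/e+\epsilon)V$.*

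*Proof of Theorem 2(b).* The proof of part (a) shows that $R\to\infty$ and $\rho\to0$. The secretary rule gives $1/e\le\rho_{\rm rand}\le\rho_{\rm iid}$. It remains to bound $\rho_{\rm iid}$ from above.

Fix $0<\epsilon<1/4$. The secretary rule beats $1/e$ for each fixed $N$, so applying Theorem 11 with a smaller parameter lets us assume $N\ge2/\epsilon^4$. Replace each $Z_i$ by $2+sZ_i$ for a large $s$. The supports then lie in an interval $[2,x_0]$, we have $V\ge3/\epsilon$, and every rule earns at most $(1/e+2\epsilon)V$. These objects stay fixed as $n\to\infty$.

*The distributions.* For large $n$ we have $R\ge x_0$. With $\nu_x$ from Lemma 8, put
$$\bar\nu_j=\sum_xQ_j(\{x\})\,\nu_x,\qquad\lambda=\sum_{j\le L}|\bar\nu_j| .$$
Then $\bar\nu_j$ and $Q_j$ have the same moments of orders $0,\dots,k$. Since $R\to\infty$, for large $n$ we have
$$\int w_R\,d\lambda\le L\,(e^{15}x_0)^{3\ln n/\ln R}\le n^{1/4}. \tag{8}$$
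Let $\pi=(1-\epsilon)N/n$ and $G=D(n^{-1/2}\lambda)$, and define
$$F_j=D\bigl(n^{-1/2}\lambda-\pi\bar\nu_j+\pi Q_j\bigr)=G+\pi(Q_j-\bar\nu_j).$$
For large $n$ the argument of $D$ is non-negative, and the integral of $T$ against it is at most $4n^{-1/4}+\pi T(x_0)\le1/2$. So each $F_j$ lies in $\mathcal C$ and has the same first $k$ moments as $G$.

Write $F_j=\pi Q_j+(1-\pi)G_j$, where $G_j=(G-\pi\bar\nu_j)/(1-\pi)$ is a probability measure. The density $f_j=d\bar\nu_j/dG$ has integral $1$ and satisfies $|f_j|\le n^{1/2}$. Thus
$$\chi^2(G_j\,\|\,G)=\frac{\pi^2}{(1-\pi)^2}\Bigl(\int f_j^2\,dG-1\Bigr)\le4\pi^2n^{1/2}\|\bar\nu_j\|\le4N^2n^{-5/4}.$$
The quantity $1+\chi^2$ is multiplicative over products. Hence the total variation distance between $G_j^{\otimes n}$ and $G^{\otimes n}$ tends to $0$. By (8), we also have $\int_{t>2}t\,dG_j\le1/n$ for large $n$.

*The game.* Draw $j$, and generate $n$ i.i.d. values from $F_j$ as follows. Mark each position independently with probability $\pi$. Fill the marked positions with $Z_1,Z_2,\dots$ in order, and fill the others with independent draws from $G_j$.

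The number $K$ of marks has mean $(1-\epsilon)N$ and variance at most $N$. The Chebyshev and Cauchy–Schwarz inequalities give
$$\mathbf E\bigl[(K/N)\mathbf 1_{K>N}\bigr]\le\sqrt{2/(\epsilon^2N)}\le\epsilon. \tag{9}$$
By exchangeability, $\mathbf E\max(Z_1,\dots,Z_i)\ge(i/N)V$ for $i\le N$. The prophet therefore earns at least $V\,\mathbf E[(K/N)\mathbf 1_{K\le N}]\ge(1-2\epsilon)V$.

A $k$-moment gambler uses one rule for all $j$. We split its payoff into three parts.

- Unmarked positions contribute at most $2+n\cdot\frac1n\le\epsilon V$.
- Marks after the $N$-th can be covered by at most $K/N$ groups of size $N$. By (9), they contribute at most $\epsilon V$.
- The payoff from the first $N$ marks is bounded by $x_0$, so its expectation changes by $o(1)$ when $G_j$ is replaced by $G$. After this replacement, the marks and the unmarked values can be simulated without knowing $j$. The rule then becomes a stopping rule for $Z_1,\dots,Z_N$, and earns at most $(1/e+2\epsilon)V$.

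Hence $\limsup\rho_{\rm iid}\le(1/e+4\epsilon)/(1-2\epsilon)$. Let $\epsilon\to0$. □

## 7 Above the Threshold: Matching the Informed Gambler

We now assume no tail class, and we allow more general games. A *selection game* consists of independent non-negative $X_1,\dots,X_n$ and a known downward-closed family $\mathcal F$ of subsets of $\{1,\dots,n\}$ that contains all singletons. The order of inspection is fixed, uniformly random, or chosen by the gambler. Each value is accepted or rejected on inspection. The accepted set must lie in $\mathcal F$, and the payoff is its total value.

Let $\mathrm{OPT}$ be the optimal expected payoff of a gambler who knows the distributions. For a variable $X$ whose first $k$ moments are finite, put
$$s_k(X)=\sum_{p=1}^k\Bigl(\frac{\mathbf EX\cdot\mathbf EX^{p-1}}{\mathbf EX^p}\Bigr)^{1/2},$$
with $s_k(X)=\infty$ if $X=0$ almost surely. This number can be read off from the disclosed moments.

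**Theorem 12.** *There is an absolute constant $C$ with the following property. For $n\ge2$ and $0<\epsilon<1$, some $k$-moment gambler earns at least $(1-\epsilon)\mathrm{OPT}$ in every selection game in which the first $k$ moments are finite and*
$$s_k(X_i)\ge C\epsilon^{-1}\ln(n/\epsilon)\qquad\text{for all }i.$$

**Remark.** *The gambler adds a little noise to every value it sees. The noise removes the frequencies that Lemma 5 does not control. The moments then determine the law of the noisy value almost exactly.*

Let $0<h\le1$, let $r\ge6$ be an integer, and let $U$ have density proportional to $(\sin u/u)^{2r}$. Its characteristic function $\chi$ vanishes outside $[-2r,2r]$. Integrating over $|u|\le r^{-1/2}$ shows that $\int(\sin u/u)^{2r}du\ge r^{-1/2}$. Therefore
$$\mathbf E\bigl[|U|^3\mathbf 1_{|U|>2}\bigr]\le2\sqrt r\int_2^\infty u^{3-2r}\,du\le2^{-r}. \tag{10}$$
For $X$ with mean $\mu$, define
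$$\tilde X=(\sqrt X+h\sqrt\mu\,U)^2,$$
using an independent copy of $U$ for each variable.

**Lemma 13.** *Suppose that non-negative $X$ and $Y$ have the same finite first $k$ moments, with mean $\mu>0$ and $s_k(X)>4r/h$. Then the laws $\tilde F$ and $\tilde G$ of $\tilde X$ and $\tilde Y$ satisfy*
$$\int(1+t/\mu)\,d|\tilde F-\tilde G|(t)\le Ce^{-r}/\sqrt h .$$

*Proof.* We may assume that $\mu=1$ and that $k$ is finite. The numbers $d_p=\mathbf EX^p/\mathbf EX^{p-1}$ are non-decreasing by Cauchy–Schwarz, and $d_1=1$. Let $J=\lceil r\sqrt{d_2}\rceil$. The terms of $s_k(X)$ with $p\le J$ sum to at most $1+r$. So $J<k$, and the remaining terms sum to more than $er/h$.

Apply Lemma 5 to the laws of $X$ and $Y$, with $q=0$ and $A=1$. For $0\le j\le3$ and $|\xi|\le2r/h$, it gives
$$|\varphi^{(j)}(\xi)|\le2e^3\sqrt{d_2}\,e^{-2r\sqrt{d_2}}\le Ce^{-2r}.$$

Attach an independent uniform sign to $\sqrt X$ and to $\sqrt Y$. Let $\Delta$ be the difference of the densities of $\pm\sqrt X+hU$ and $\pm\sqrt Y+hU$. Its Fourier transform is $\varphi(\xi)\chi(h\xi)$, which vanishes for $|\xi|>2r/h$. By (10), $\chi$ and its first three derivatives are bounded by an absolute constant. Plancherel's theorem therefore gives
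$$\int(1+s^6)\Delta(s)^2\,ds\le C(r/h)e^{-4r}.$$
By Cauchy–Schwarz, $\int(1+s^2)|\Delta(s)|\,ds\le Ce^{-r}/\sqrt h$. Since $U$ is symmetric, the map $s\mapsto s^2$ sends the two densities to $\tilde F$ and $\tilde G$. □

*Proof of Theorem 12.* Put $h=\epsilon/21$, and let $\eta=Ce^{-r}/\sqrt h$ be the bound in Lemma 13. Choose $r=O(\ln(n/\epsilon))$ so that $n2^{-r}\le h$ and $6n^2\eta\le h$. If the constant in the theorem is large enough, then $s_k(X_i)>4r/h$ for all $i$.

Write $\mu_i=\mathbf EX_i$. The gambler picks any independent non-negative $Y_1,\dots,Y_n$ with the disclosed moments. It takes a policy for $(\tilde Y_i)$ whose payoff is within $h\max_i\mu_i$ of optimal. It runs that policy on the values $\tilde X_i$, which it generates from the observed $X_i$.

Accepting a fixed set shows that $\sum_{i\in I}\mu_i\le\mathrm{OPT}$ for every $I\in\mathcal F$. In particular, each $\mu_i\le\mathrm{OPT}$. We need two comparisons.

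First,
$$|\tilde X_i-X_i|\le h|U_i|(X_i+\mu_i)+h^2U_i^2\mu_i .$$
When $|U_i|\le2$, this is at most $2hX_i+6h\mu_i$. By (10), its expectation on the event $|U_i|>2$ is at most $2^{-r}\mu_i$. So every random set $I\in\mathcal F$ satisfies
$$\Bigl|\mathbf E\sum_{i\in I}\tilde X_i-\mathbf E\sum_{i\in I}X_i\Bigr|\le2h\,\mathbf E\sum_{i\in I}X_i+7h\,\mathrm{OPT}. \tag{11}$$
An informed gambler who sees $\tilde X_i$ can sample $X_i$ from its conditional law, and can thereby imitate any policy for $(X_i)$. By (11), the optimal payoff for $(\tilde X_i)$ is at least $(1-9h)\mathrm{OPT}$.

Second, fix any policy. Its expected payoff on a vector of values $(t_i)$ lies between $0$ and $\sum_it_i$. Also, $\mathbf E\tilde X_i=\mathbf E\tilde Y_i\le6\mu_i$. By Lemma 13, replacing one $\tilde X_i$ by $\tilde Y_i$ changes the expected payoff by at most $6n\eta\,\mathrm{OPT}$; if $\mu_i=0$, it changes nothing. Replacing all of them, one at a time, changes it by at most $h\,\mathrm{OPT}$.

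The chosen policy is thus within $3h\,\mathrm{OPT}$ of optimal for $(\tilde X_i)$. Its noisy payoff is at least $(1-12h)\mathrm{OPT}$. Its true payoff is at most $\mathrm{OPT}$, so by (11) the two payoffs differ by at most $9h\,\mathrm{OPT}$. The true payoff is therefore at least $(1-21h)\mathrm{OPT}=(1-\epsilon)\mathrm{OPT}$. □

*Proof of Theorem 2(c).* Let $X$ be a non-zero variable from $\mathcal C$, and let $c_1,c_2,\dots$ be the terms of $s_k(X)$. Then
$$(c_1\cdots c_p)^{1/p}=\Bigl(\frac{(\mathbf EX)^p}{\mathbf EX^p}\Bigr)^{1/(2p)}\ge M_p^{-1/(2p)}\ge m_p^{-1/2}.$$
Carleman's inequality, $\sum_{p\le k}(c_1\cdots c_p)^{1/p}\le e\sum_{p\le k}c_p$, now gives $s_k(X)\ge S_k/e$. For each fixed $\epsilon$ and all large $n$, Theorem 12 therefore applies to every game from $\mathcal C$. The numerical bounds follow from Theorem 1. □

## 8 Future Work

In the critical window $S_k\sim c\ln n$, Theorem 9 shows that the ratio is bounded away from zero but does not determine its limit. It would be interesting to know how the i.i.d. ratio rises from $1/e$ as $c$ grows, and whether that curve depends on the tail class.

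We have not shown that the dependence on $\epsilon$ in Theorem 12 is optimal. Also, when $\ln R$ is much larger than $\sqrt{\ln n}$, the two bounds in Theorem 9 differ by more than a constant.

Finally, our results concern information, and we make no claim about running time. Implementing these gamblers efficiently from rounded or estimated moments is a natural next step.
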